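\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\claim}[2]{\smallskip\noindent{\sc Claim #1.} \textit{#2}\smallskip}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Minimax Theorems for Possibly Nonconvex Functions\\ without Smoothness or Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thieu and Yen proved that $J(x+y)-\frac L2\|y\|^2$ has a saddle point when $J$ is a function on a Hilbert space that has a minimizer and an $L$-Lipschitzian gradient, and $y$ ranges over a closed convex set. We show that quasiconcavity in $y$ is all that matters. In any topological vector space, if $J$ is lower semicontinuous, the set of minimizers of $\psi$ is bounded, and $J(x+y)-\psi(y)$ is quasiconcave in $y$, then a saddle point exists if and only if $J$ and $\psi$ attain their infima. This follows from a theorem on general functions whose sets of minimizers in $x$ are translates of each other. Two further theorems give the minimax equality when the infima are not attained. We also determine the functions, the sets, and the norms for which the original equality holds. Examples show that the hypotheses of the saddle point theorem cannot be dropped.
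\end{abstract}

\section{Introduction}\label{Sect-1}

Ever since von Neumann's theorem on matrix games~\cite{vN}, a basic question about a function $f:X\times Y\to\R$ has been whether
\begin{equation}\label{minimax}
\sup_{y\in Y}\,\inf_{x\in X}f(x,y)=\inf_{x\in X}\,\sup_{y\in Y}f(x,y).
\end{equation}
The left-hand side never exceeds the right-hand side. The two agree if $f$ has a \textit{saddle point}, i.e., a pair $(\bar x,\bar y)\in X\times Y$ with
$$f(\bar x,y)\le f(\bar x,\bar y)\le f(x,\bar y)\quad\text{for all }(x,y)\in X\times Y.$$

\medskip
Sion's theorem~\cite{Sion} gives~\eqref{minimax} for convex sets $X$ and $Y$, one of which is compact, provided that
\begin{itemize}
\item[(a1)] every function $f(\cdot,y)$ is lower semicontinuous and quasiconvex;
\item[(a2)] every function $f(x,\cdot)$ is upper semicontinuous and quasiconcave.
\end{itemize}
Topological minimax theorems, such as those of Tuy~\cite{Tuy}, trade convexity for connectedness. Ricceri~\cite[Theorem~1.1]{Ricceri} obtains~\eqref{minimax} when each $f(x,\cdot)$ is continuous and quasiconcave, and each $f(\cdot,y)$ is lower semicontinuous with compact sublevel sets and a unique global minimizer. For $Y\subset\R^n$ and $f$ concave in $y$ and coercive in $x$, Mosconi~\cite{Mosconi} describes by superdifferentials when~\eqref{minimax} persists under concave perturbations. Compactness is a real issue here: by a result of Simons~\cite{Simons}, even a bilinear function can violate~\eqref{minimax} on bounded convex sets in a nonreflexive setting.

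\medskip
Thieu and Yen~\cite{TY} found a minimax theorem of another kind. It concerns the equality
\begin{equation}\label{TYeq}
\inf_{x\in E}J(x)-\frac L2\inf_{y\in Y}\|y\|^2=\inf_{x\in E}\,\sup_{y\in Y}\Big(J(x+y)-\frac L2\|y\|^2\Big),
\end{equation}
and answers the following question of Ricceri, recorded in~\cite{TY}.

\medskip
\noindent\textbf{Problem 1:} \textit{Can~\eqref{TYeq} fail for $E=\R^n$ with $n\ge2$, a convex set $Y$, and a coercive function $J$ whose gradient is $L$-Lipschitzian?}

\medskip
By~\cite[Theorem~2.3]{TY} it cannot, and a saddle point exists if $Y$ is nonempty and closed. The same is true in a Hilbert space if $J$ has a minimizer~\cite[Theorem~2.4]{TY}, and in $\R^n$ after a continuous concave term $\gamma(y)$ is added~\cite[Theorem~2.5]{TY}. That paper closes by asking for extensions to functions $J$ which are not $C^1$, for instance locally Lipschitz ones.

\medskip
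We give such extensions, in which $J$ need not even be continuous. Let $Y$ be a convex subset of a space $E$, and consider
\begin{equation}\label{f}
f(x,y)=J(x+y)-\psi(y)\qquad(x\in E,\ y\in Y).
\end{equation}
In~\cite{TY} one has $\psi=\frac L2\|\cdot\|^2-\gamma$, and the Lipschitz condition makes $f(x,\cdot)$ concave. We assume only that $J$ is lower semicontinuous and that $f(x,\cdot)$ is \textit{quasiconcave}, and prove the following.
\begin{itemize}
\item In any topological vector space, $f$ has a saddle point whenever $J$ has a minimizer and $\psi$ has a nonempty bounded set of minimizers (Corollary~\ref{cor}). The form~\eqref{f} is not needed: it is enough that the sets of minimizers of the functions $f(\cdot,y)$ be translates of each other, the translation being linear in $y$ (Theorem~\ref{thm1}).
\item In a reflexive space, \eqref{minimax} holds for every such $J$ if $\psi$ is convex, lower semicontinuous, and of superlinear growth, as it is in~\cite{TY}. No coercivity, minimizer, or lower bound is required of $J$ (Theorem~\ref{thm2}).
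\item In any normed space, \eqref{minimax} holds if $Y$ is bounded, $\psi$ is bounded below, and $J$ is uniformly continuous, with neither infimum attained (Theorem~\ref{thm3}).
\end{itemize}
The first result contains all three theorems of~\cite{TY}. In comparison with the theorems of Sion and Ricceri, it requires no compactness, no quasiconvexity in $x$, no uniqueness of minimizers, and no continuity in $y$.

We also find the exact range of the equality~\eqref{TYeq} itself (Proposition~\ref{prop} and Theorem~\ref{thm4}). In particular, the answer to Problem~1 becomes positive for every non-Euclidean norm on $\R^n$.

\medskip
Section~\ref{Sect-2} contains the theorems and their proofs, Section~\ref{Sect-3} the examples, and Section~\ref{Sect-4} a question that remains open.

\section{Main Results}\label{Sect-2}

All vector spaces are real, all topological vector spaces are Hausdorff, and $L>0$. A function $\varphi$ on a convex set is \textit{quasiconcave} if $\varphi(y)\ge\min\{\varphi(a),\varphi(b)\}$ whenever $y\in[a,b]$. Equivalently, all the sets $\{\varphi>c\}$ are convex. We begin with two remarks on the function~\eqref{f}.

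\begin{remark}\label{rem1}
If $\psi$ is bounded below, then $\inf_xf(x,y)=\inf J-\psi(y)$ gives
$$\inf J-\inf\psi=\sup_{y\in Y}\,\inf_{x\in E}f(x,y)\le\inf_{x\in E}\,\sup_{y\in Y}f(x,y).$$
So, to prove~\eqref{minimax}, we only have to bound the last quantity by $\inf J-\inf\psi$.
\end{remark}

\begin{remark}
Two known arguments cover special cases. Let $z$ minimize the lower semicontinuous function $J$. If $u\in Y$ satisfies $f(z-u,y)\le f(z-u,u)$ for all $y\in Y$, then $(z-u,u)$ is a saddle point. When $Y$ is compact, $\psi$ is lower semicontinuous, and $f$ is quasiconcave in $y$, such a point $u$ exists by Ky Fan's inequality~\cite{Fan}. When $f$ is concave in $y$, every minimizer $u$ of $\psi$ will do, by Minty's device~\cite{Minty} as used for equilibrium problems~\cite{BS}. Claim~2 in the proof of Theorem~\ref{thm1} is a form of that device.

Under mere quasiconcavity an arbitrary minimizer will not do: take $J(x)=\max\{x,0\}$, $Y=[0,1]$, $\psi=0$, and $z=u=0$. The minimizers of $J$ and $\psi$ have to be matched, and this must be done without compactness.
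\end{remark}

The matching is achieved by the next lemma. The first half of its proof is a variant of the theorem of Tietze and Nakajima on locally convex sets; see~\cite{Tietze,Klee}.

\begin{lemma}\label{lem}
Let $V$ be a topological vector space and $K\subset V$ a nonempty convex set with $\spn(K-K)=V$. Let $C\subset V$ be an open set such that $0\notin C$ and $C\cap(x+K)$ is convex for every $x\in V$. Let $T$ be a nonempty connected topological space and $\Gamma(t)$, $t\in T$, convex subsets of $C$. Suppose that every point of $T$ has a neighborhood on which there is a continuous map $\sigma$ with $\sigma(t)\in\Gamma(t)$. Then some continuous linear functional on $V$ is strictly positive on $\bigcup_{t\in T}\Gamma(t)$.
\end{lemma}

\noindent{\it Proof.} For $a,b\in C$, write $a\sim b$ if $[a,b]\subset C$. Two points whose difference is in $K-K$ lie in a common translate of $K$. Hence
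\begin{equation}\label{short}
a,b\in C,\quad a-b\in K-K\quad\Longrightarrow\quad a\sim b.
\end{equation}

\claim{1}{The relation $\sim$ is transitive.}

Let $a\sim b$ and $b\sim c$. The collinear case is clear, so suppose that the three points span an affine plane $P$, and give $P$ a Euclidean norm $|\cdot|$. The set $C\cap P$ is open in $P$. The set $K-K$ is convex and symmetric and spans $V$, so it is absorbing. By~\eqref{short}, there is $\rho>0$ such that any two points of $C\cap P$ at distance at most $\rho$ are related.

Prolong the segments $[b,a]$ and $[b,c]$ slightly beyond $a$ and $c$, to segments $[b,a']$ and $[b,c']$ contained in $C$. Put $\Delta=\co\{a',b,c'\}$. Let $\mu$ be the affine function on $P$ that vanishes on $[a',c']$ and equals $1$ at $b$. Then $\mu>0$ on $[a,c]$.

Suppose that $[a,c]\not\subset C$. The compact set $\Delta\setminus C$ then contains a point where $\mu>0$. Therefore, for small $\eta>0$, a maximizer $k$ of
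$$\theta(w):=\mu(w)+\eta|w-b|^2$$
over $\Delta\setminus C$ satisfies $\mu(k)>0$. Thus $k\notin[a',c']$. The other two sides of $\Delta$ lie in $C$, so $k$ is interior to $\Delta$. Choose $d\ne0$ parallel to $P$ with $\theta'(k)d=0$, $k\pm d\in\Delta$, and $2|d|\le\rho$. Since $\theta(k\pm d)=\theta(k)+\eta|d|^2$, both points $k\pm d$ belong to $C$. They are related, and so $k\in C$. This contradiction proves the claim.

\smallskip
Hence $\sim$ is an equivalence relation on $C$. Its classes are convex. They are also open, because $a+U\subset C$ for some balanced neighborhood $U$ of $0$, and every point of $a+U$ is related to $a$. Each $\Gamma(t)$ is nonempty and convex, so it lies in exactly one class. As the classes are open, the maps $\sigma$ show that this class is a locally constant function of $t$. Since $T$ is connected, a single class contains all the sets $\Gamma(t)$. It is an open convex set that misses $0$, and the Hahn--Banach theorem provides the functional. $\hfill\Box$

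\medskip
We can now prove the saddle point theorem. The set $Y$ carries no topology in it.

\begin{theorem}\label{thm1}
Let $E$ be a topological vector space, $Y$ a nonempty convex subset of a vector space $F$, and $A:F\to E$ a linear map. Let $f:E\times Y\to\R$ satisfy the following conditions:
\begin{itemize}
\item[\rm(a)] $f(\cdot,y)$ is lower semicontinuous for every $y\in Y$;
\item[\rm(b)] $f(x,\cdot)$ is quasiconcave for every $x\in E$;
\item[\rm(c)] there is a nonempty set $Z\subset E$ such that, for every $y\in Y$, the set of global minimizers of $f(\cdot,y)$ is $Z-Ay$;
\item[\rm(d)] the set $M$ of global maximizers of $g(y):=\min_{x\in E}f(x,y)$ on $Y$ is nonempty, and $A(M)$ is bounded.
\end{itemize}
Then there is $\bar x\in E$ such that $(\bar x,u)$ is a saddle point of $f$ for every $u\in M$. In particular, \eqref{minimax} holds with $X=E$.
\end{theorem}

\noindent{\it Proof.} Put $v=\max g$. The function $g$ is an infimum of quasiconcave functions, so it is quasiconcave and $M$ is convex. After translating both variables, we may assume that $0\in M$ and $0\in Z$. Then $Z$ is the set of minimizers of $f(\cdot,0)$, and it is closed by~(a). Condition~(c) says that
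\begin{equation}\label{level}
f(x,y)=g(y)\ \text{ if }x+Ay\in Z,\qquad f(x,y)>g(y)\ \text{ if }x+Ay\notin Z.
\end{equation}
Define
$$Y_0=Y\cap\spn M,\qquad K=A(M),\qquad V=\spn K,\qquad C=V\setminus Z.$$
The set $C$ is open in $V$ and does not contain $0$. For $x\in V$, put
$$S(x)=\{y\in Y_0\mid f(x,y)>v\},\qquad\Gamma(x)=x+A(S(x)).$$
These sets are convex by~(b). Since $g\le v$ on $Y$ and $g=v$ on $M$, from~\eqref{level} we get
$$\Gamma(x)\subset C,\qquad C\cap(x+K)=x+A\big(S(x)\cap M\big).$$
In particular, $C\cap(x+K)$ is convex. Moreover, if $w\in C$, then $0\in S(w)$ and $w\in\Gamma(w)$. Hence $\bigcup_{x\in V}\Gamma(x)=C$.

\claim{1}{There is $\bar x\in V$ with $S(\bar x)=\emptyset$.}

Suppose not. If $y_0\in S(x_0)$, then by~(a) one has $x+Ay_0\in\Gamma(x)$ for all $x\in V$ near $x_0$. So Lemma~\ref{lem} applies with $T=V$. It gives a continuous linear functional $\lambda$ on $V$ that is strictly positive on the nonempty set $C$.

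By~(d), we can choose a real number $\beta>\sup_{u\in M}\lambda(Au)\ge0$. Take $x\in V$ with $\lambda(x)=-\beta$, and take $y\in S(x)$. Since $x+Ay\in C$, we have $\lambda(Ay)>\beta$. Thus $\lambda(A(ty))=\beta$ for some $t\in(0,1)$. The choice of $\beta$ shows that $ty\notin M$. On the other hand, $\lambda(x+A(ty))=0$, whence $x+A(ty)\in Z$. By~\eqref{level},
$$f(x,ty)=g(ty)<v\le\min\{f(x,0),f(x,y)\}.$$
This contradicts~(b).

\claim{2}{One has $f(\bar x,y)\le v$ for all $y\in Y$.}

For $y\in Y_0$ this is Claim~1. In particular $f(\bar x,0)\le g(0)$, so $\bar x\in Z$. Let $y\in Y\setminus Y_0$ and $t\in(0,1)$, and put $x_t=\bar x-tAy$. Then $ty\notin M$ and $x_t+A(ty)\in Z$. Consequently,
$$f(x_t,ty)=g(ty)<v\le f(x_t,0).$$
By~(b), this forces $f(x_t,y)\le f(x_t,ty)<v$. Letting $t\downarrow0$ and using~(a), we obtain $f(\bar x,y)\le v$.

\smallskip
Finally, if $u\in M$, then $f(\bar x,y)\le v=g(u)\le f(x,u)$ for all $(x,y)\in E\times Y$. So $(\bar x,u)$ is a saddle point. $\hfill\Box$

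\begin{corollary}\label{cor}
Let $Y$ be a nonempty convex subset of a topological vector space $E$, let $J:E\to\R$ be lower semicontinuous, and let $\psi:Y\to\R$ be any function whose set of minimizers is bounded. Suppose that the function~\eqref{f} is quasiconcave in $y$ for every $x\in E$. Then it has a saddle point if and only if both $J$ and $\psi$ attain their infima. In that case, both sides of~\eqref{minimax} equal $\min J-\min\psi$.
\end{corollary}

\noindent{\it Proof.} If the infima are attained, apply Theorem~\ref{thm1} with $A$ the identity and $Z$ the set of minimizers of $J$. Here $g=\min J-\psi$. Conversely, let $(\bar x,\bar y)$ be a saddle point. Then $\bar x+\bar y$ minimizes $J$, and $g(y)\le f(\bar x,y)\le f(\bar x,\bar y)=g(\bar y)$ shows that $\bar y$ minimizes $\psi$. $\hfill\Box$

\medskip
In each of Theorems~2.3--2.5 of~\cite{TY}, the function $J$ has a minimizer, $\psi=\frac L2\|\cdot\|^2-\gamma$ has exactly one minimizer on $Y$, and $f(x,\cdot)$ is concave. So all three are special cases of Corollary~\ref{cor}.

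\medskip
We turn to the case where $J$ has no minimizer. Recall that $\ell\in E^*$ is a \textit{Fr\'echet subgradient} of $\varphi$ at $z$ if $\varphi(z+w)\ge\varphi(z)+\ell(w)-o(\|w\|)$. We use the following form of the smooth variational principle; see~\cite{BP} and~\cite[Theorem~2.28]{M}.

\medskip
\noindent(VP) \textit{Let $E$ be a reflexive Banach space and $\varphi:E\to\R\cup\{+\infty\}$ a lower semicontinuous function that is bounded below. If $\varepsilon,r>0$ and $\varphi(z_0)<\inf\varphi+\varepsilon$, then there are a point $z$ and a Fr\'echet subgradient $\ell$ of $\varphi$ at $z$ with $\|z-z_0\|<r$, $\varphi(z)<\inf\varphi+\varepsilon$, and $\|\ell\|<\varepsilon/r$.}

\begin{theorem}\label{thm2}
Let $Y$ be a nonempty convex subset of a reflexive Banach space $E$, let $J:E\to\R$ be lower semicontinuous, and let $\psi:Y\to\R$ be a convex function whose sublevel sets are closed in $E$ and bounded. Suppose that the function~\eqref{f} is quasiconcave in $y$ for every $x\in E$, and that one of the following conditions holds:
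\begin{itemize}
\item[\rm(a)] $J$ is bounded below;
\item[\rm(b)] $Y$ is bounded, or $\psi(y)/\|y\|\to+\infty$ as $\|y\|\to\infty$ in $Y$.
\end{itemize}
Then
$$\inf_{x\in E}\,\sup_{y\in Y}f(x,y)=\inf J-\min\psi=\sup_{y\in Y}\,\inf_{x\in E}f(x,y).$$
\end{theorem}

\noindent{\it Proof.} The function $\psi$ attains its minimum by weak compactness. Fix a real number $\alpha>\inf J$.

\claim{1}{There are a point $z$ with $J(z)<\alpha$ and a Fr\'echet subgradient $\ell$ of $J$ at $z$ such that $\psi-\ell$ has bounded sublevel sets.}

Assume~(a). Being convex with bounded sublevel sets, $\psi$ satisfies $\psi(y)\ge a\|y\|-b$ on $Y$ for some $a>0$ and $b\in\R$. Apply (VP) to $J$ with $\varepsilon=\alpha-\inf J$ and $r=\varepsilon/a$. It gives $J(z)<\alpha$ and $\|\ell\|<a$, as required.

Assume~(b). Then $\psi-\ell$ has bounded sublevel sets for every $\ell\in E^*$. Take $z_0$ with $\varepsilon:=\alpha-J(z_0)>0$, and take $r>0$ such that $J>J(z_0)-\varepsilon/2$ on the closed ball of radius $r$ about $z_0$. Apply (VP) to the function equal to $J$ on this ball and to $+\infty$ elsewhere. The resulting point $z$ is interior to the ball and satisfies $J(z)<\alpha$. The claim follows.

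\smallskip
The set $M$ of minimizers of $\psi-\ell$ on $Y$ is nonempty, convex, and weakly compact. Put
$$j(w)=J(z+w)-J(z)-\ell(w),\qquad p(y)=\psi(y)-\ell(y)-\min_Y(\psi-\ell).$$
Then $j(0)=0$ and $j(w)\ge-o(\|w\|)$. The function $p$ is convex and nonnegative, and it vanishes exactly on $M$. For $u,y\in Y$, let
$$\phi(u,y):=f(z-u,y)-f(z-u,u)=j(y-u)-p(y)+p(u).$$
This function is lower semicontinuous in $u$ and quasiconcave in $y$, and $\phi(u,u)=0$. For $u\in M$, consider the convex set $S(u)=\{y\in Y\mid\phi(u,y)>0\}$.

\claim{2}{If $u\in M$ and $y\in S(u)$, then $u_s:=u+s(y-u)$ belongs to $M$ for all small $s>0$.}

For all small $s\in(0,1)$ we have $\phi(u_s,y)>0$. Suppose that $p(u_s)>0$ for such an $s$. Since $p$ is convex and $p(u)=0$, one has $p(u_{s-\tau})\le(1-\tau/s)\,p(u_s)$ for $0<\tau<s$. Hence
$$\phi(u_s,u_{s-\tau})\ge j\big(-\tau(y-u)\big)+\frac\tau s\,p(u_s)>0$$
for small $\tau>0$. Thus $\phi(u_s,\cdot)$ is positive at both ends of the segment $[u_{s-\tau},y]$ and vanishes at its point $u_s$. This contradicts quasiconcavity.

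\claim{3}{There is $u\in M$ with $S(u)=\emptyset$.}

Suppose not. Fix $u_0\in M$, and put
$$K=M-u_0,\qquad V=\spn K,\qquad C=\{w\in V\mid j(w)>0\},$$
where $V$ has the norm of $E$. Then $C$ is open in $V$ and $0\notin C$. For $x\in V$, the functions $y\mapsto j(x+y-u_0)$ and $y\mapsto f(z+x-u_0,y)$ differ by a constant on $M$, because $\psi-\ell$ is constant there. So $C\cap(x+K)$ is convex.

For $u\in M$, put $\Gamma(u)=S(u)-u$. By Claim~2, $\Gamma(u)\subset V$. If $y\in S(u)$, then $j(y-u)>p(y)\ge0$, so in fact $\Gamma(u)\subset C$. Also, $y-u'\in\Gamma(u')$ for all $u'\in M$ near $u$, by lower semicontinuity. Lemma~\ref{lem}, with $T=M$ in the norm topology, gives a continuous linear functional $\lambda$ on $V$ that is strictly positive on every $\Gamma(u)$.

Extend $\lambda$ to an element of $E^*$. It attains its maximum over $M$ at some point $u$. If $y\in S(u)$, then $\lambda(y-u)>0$, while $u+s(y-u)\in M$ for small $s>0$ by Claim~2. This contradicts the choice of $u$.

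\smallskip
For the point $u$ in Claim~3,
$$\sup_{y\in Y}f(z-u,y)=f(z-u,u)=J(z)-\psi(u)<\alpha-\min\psi.$$
Let $\alpha\downarrow\inf J$ and use Remark~\ref{rem1}. $\hfill\Box$

\medskip
The function $\psi=\frac L2\|\cdot\|^2-\gamma$ of~\cite{TY} satisfies~(b), since $\gamma$ has a continuous affine majorant. So the minimax equalities of~\cite{TY} hold in every Hilbert space for every lower semicontinuous $J$ that makes $f$ quasiconcave in $y$.

\medskip
The next theorem needs neither reflexivity nor completeness, and $\psi$ may be nonconvex and discontinuous. Its proof applies Corollary~\ref{cor} in a space of sequences, by the usual ultrapower construction. That is possible precisely because the corollary assumes no compactness.

\begin{theorem}\label{thm3}
Let $Y$ be a nonempty bounded convex subset of a normed space $E$, and let $\psi:Y\to\R$ be bounded below. Let $J:E\to\R$ have a minimizing sequence $(z_k)$ such that, for every $r>0$, $J$ is uniformly continuous on $\{z_k+w\mid k\in\mathbb N,\ \|w\|\le r\}$. If the function~\eqref{f} is quasiconcave in $y$ for every $x\in E$, then
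$$\inf_{x\in E}\,\sup_{y\in Y}f(x,y)=\inf J-\inf\psi=\sup_{y\in Y}\,\inf_{x\in E}f(x,y).$$
\end{theorem}

\noindent{\it Proof.} Subdividing the segments $[z_k,z_k+w]$ and using uniform continuity, we see that
\begin{equation}\label{osc}
\sup_k\,\sup_{\|w\|\le r}|J(z_k+w)-J(z_k)|<\infty\quad\text{for every }r>0.
\end{equation}
If $\inf J=-\infty$, it follows that $\sup_{y\in Y}f(z_k,y)\to-\infty$, and we are done. So we may assume that $\inf J=\inf\psi=0$. Then $-\psi=\inf_xf(x,\cdot)$ is quasiconcave.

Let $\widetilde E$ be the space of bounded sequences in $E$ with the supremum norm. Let $\widetilde Y$ be the set of sequences $y=(y_k)$ in $Y$ for which $(\psi(y_k))$ is bounded. This is a bounded subset of $\widetilde E$, and it is convex because $-\psi$ is quasiconcave. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and put
$$\widetilde J(w)=\lim_{\mathcal U}J(z_k+w_k)\quad(w\in\widetilde E),\qquad\widetilde\psi(y)=\lim_{\mathcal U}\psi(y_k)\quad(y\in\widetilde Y).$$
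By~\eqref{osc} and uniform continuity, $\widetilde J$ is finite and continuous. Both functions are nonnegative. Moreover, $\widetilde J(0)=0$, and $\widetilde\psi$ vanishes at any minimizing sequence of $\psi$. The function
$$\widetilde f(x,y):=\widetilde J(x+y)-\widetilde\psi(y)=\lim_{\mathcal U}f(z_k+x_k,y_k)$$
is quasiconcave in $y$, since limits along $\mathcal U$ preserve inequalities and commute with the minimum of two numbers. By Corollary~\ref{cor}, there is $\bar x\in\widetilde E$ with $\widetilde f(\bar x,y)\le0$ for all $y\in\widetilde Y$.

Suppose that $\inf_x\sup_yf(x,y)>c>0$. For each $k$, choose $y_k\in Y$ with $f(z_k+\bar x_k,y_k)>c$. Then $0\le\psi(y_k)\le J(z_k+\bar x_k+y_k)$, and the right-hand side is bounded by~\eqref{osc}. Thus $y=(y_k)\in\widetilde Y$ and $\widetilde f(\bar x,y)\ge c$, a contradiction. Remark~\ref{rem1} completes the proof. $\hfill\Box$

\medskip
We now keep the term $\frac L2\|y\|^2$ and ask how far~\eqref{TYeq} extends without a quasiconcavity assumption. In a Hilbert space the answer is elementary.

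\begin{proposition}\label{prop}
Let $E=\cH$ be a Hilbert space.
\begin{itemize}
\item[\rm(i)] A function $J:\cH\to\R$ satisfies~\eqref{TYeq} for all nonempty convex sets $Y$ if and only if
\begin{equation}\label{Q}
\text{for every real }\alpha>\inf J\text{ there is }a\in\cH\text{ with }J\le\alpha+\tfrac L2\|\cdot-a\|^2.
\end{equation}
\item[\rm(ii)] A nonempty set $Y\subset\cH$ satisfies~\eqref{TYeq} for all functions $J$ with $L$-Lipschitzian gradient if and only if $\dist(0,Y)=\dist(0,\co Y)$.
\end{itemize}
\end{proposition}

\noindent{\it Proof.} Condition~\eqref{Q} is a restatement of~\eqref{TYeq} for $Y=\cH$, so it is necessary in~(i). Given $Y$, let $\bar y$ be the projection of $0$ onto the closed convex hull of $Y$. Then $\langle\bar y,y\rangle\ge\|\bar y\|^2$ for $y\in Y$. With $\alpha$ and $a$ as in~\eqref{Q}, we get
$$J(a-\bar y+y)-\tfrac L2\|y\|^2\le\alpha+\tfrac L2\big(\|y-\bar y\|^2-\|y\|^2\big)\le\alpha-\tfrac L2\|\bar y\|^2\qquad(y\in Y).$$
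Hence~\eqref{Q} implies~\eqref{TYeq} whenever $\dist(0,Y)=\|\bar y\|$. This proves~(i).

If $\nabla J$ is $L$-Lipschitzian and $J(z)<\alpha$, then, with $a=z-L^{-1}\nabla J(z)$,
$$J(w)\le J(z)+\langle\nabla J(z),w-z\rangle+\tfrac L2\|w-z\|^2\le\alpha+\tfrac L2\|w-a\|^2.$$
So~\eqref{Q} holds, and sufficiency in~(ii) follows. For necessity, take $J=\frac L2\|\cdot\|^2$. For every $x$,
$$\sup_{y\in Y}\big(\tfrac L2\|x\|^2+L\langle x,y\rangle\big)\ge\tfrac L2\|x\|^2+L\langle x,\bar y\rangle\ge-\tfrac L2\|\bar y\|^2.$$
Thus~\eqref{TYeq} forces $\dist(0,Y)\le\|\bar y\|$. $\hfill\Box$

\medskip
Outside Hilbert spaces, a Lipschitzian derivative is never enough. So the quasiconcavity in the preceding theorems cannot be exchanged for the hypothesis of~\cite{TY}.

\begin{theorem}\label{thm4}
Let $E$ be a Banach space. The equality~\eqref{TYeq} holds for every nonempty convex set $Y$ and every function $J$ with $L$-Lipschitzian derivative $J':E\to E^*$ if and only if $E$ is a Hilbert space. Otherwise it fails for a segment $Y$ and a nonnegative quadratic form $J$, which can be chosen coercive when $\dim E<\infty$.
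\end{theorem}

\noindent{\it Proof.} Sufficiency is contained in Proposition~\ref{prop}. Suppose that the norm is not induced by an inner product. The following fact belongs to the classical characterizations of inner product spaces by Birkhoff orthogonality (see~\cite{Amir,Serb}). We include a proof.

\claim{1}{There are $u,h\in E$ with $\|u+th\|\ge\|u\|$ for all $t\in\R$ and $\|u+h\|^2<\|u\|^2+\|h\|^2$.}

Suppose not. Let $B$ be the unit ball of a two-dimensional subspace $P$. Let $D$ be an ellipse of least area among those centered at $0$ that contain $B$, and let $|\cdot|\le\|\cdot\|$ be the Euclidean norm with unit ball $D$. Given $u\in P$ with $\|u\|=1$, choose $h\in P$ with $\|h\|=1$ in the kernel of a functional that norms $u$. Our supposition, applied to the pairs $(su,th)$, gives $\|su+th\|^2\ge s^2+t^2$. So the ellipse $\{su+th\mid s^2+t^2\le1\}$ contains $B$. Its area is at most $|u||h|$ times that of $D$. By minimality, $|u|=1$. Thus $B=D$. Hence the parallelogram law holds in $E$, and the Jordan--von Neumann theorem gives a contradiction.

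\smallskip
Put $\delta=\|u+h\|^2-\|u\|^2$, so that $\delta<\|h\|^2$. Take $\lambda\in E^*$ with $\|\lambda\|=1$ and $\lambda(h)=\|h\|$. The quadratic form $q=\lambda^2$ satisfies
\begin{equation}\label{q}
0\le q\le\|\cdot\|^2,\qquad q(h)>\delta.
\end{equation}
If $\dim E<\infty$, take instead $q=(1-\eta)\lambda^2+\eta|\cdot|^2$, where $|\cdot|\le\|\cdot\|$ is a Euclidean norm on $E$ and $\eta>0$ is small. This form is coercive and also satisfies~\eqref{q}.

Let $J=\frac L2q$ and $Y=[u,u+h]$. By~\eqref{q} and the Cauchy--Schwarz inequality for $q$, the derivative $J'$ is $L$-Lipschitzian. The left-hand side of~\eqref{TYeq} equals $-\frac L2\|u\|^2$. Given $x$, put $r=\sqrt{q(x+u)}$. Since $\sqrt q$ is a seminorm, the two endpoints of $Y$ give
$$\sup_{y\in Y}\Big(J(x+y)-\frac L2\|y\|^2\Big)+\frac L2\|u\|^2\ge\frac L2\max\Big\{r^2,\ \big(\sqrt{q(h)}-r\big)^2-\delta\Big\}.$$
The right-hand side is a continuous, coercive, strictly positive function of $r\ge0$. Its infimum is positive, so~\eqref{TYeq} fails. $\hfill\Box$

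\section{Illustrative Examples}\label{Sect-3}

The first two examples use $\psi=\frac12\|\cdot\|^2$, as in~\cite{TY}. Both rely on the fact that an infimum of quasiconcave functions is quasiconcave.

\begin{example}
Let $Y$ be the closed unit ball of $E=\ell_2$, and let
$$J(x)=\min\{\cosh(x_1/2),\ \cosh(x_2/2)\}.$$
This function is not differentiable, not quasiconvex, and not coercive. It grows exponentially along the line through $e_1+e_2$, so~\eqref{Q} fails for every $L$. Also, $f(x,\cdot)$ is not concave when $x_1$ is large and $x_2\ge x_1+2$.

To check quasiconcavity, fix $x\in E$ and $i\in\{1,2\}$, and put $s=(x_i+y_i)/2$. Suppose that the derivative of $y\mapsto\cosh s-\frac12\|y\|^2$ in a unit direction $h$ vanishes at $y\in Y$. Then $|h_i\sinh s|=2|\langle y,h\rangle|\le2$. Since $\cosh s\le1+|\sinh s|$, the second derivative in that direction is
$$\tfrac14h_i^2\cosh s-1\le\tfrac34-1<0.$$
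So this function has no local minimum inside any segment of $Y$, and it is quasiconcave. Corollary~\ref{cor} now gives a saddle point of $f$ on $E\times Y'$ for every nonempty closed convex set $Y'\subset Y$. The saddle value is $1-\frac12\dist(0,Y')^2$.
\end{example}

\begin{example}
Let $E=\R$ and $Y=[-1,1]$. Put $J_0(x)=\frac12x^2$ for $|x|\le1$ and $J_0(x)=\frac12x^2+1$ for $|x|>1$. On $Y$, the function $y\mapsto J_0(x+y)-\frac12y^2$ is nondecreasing if $x\ge0$ and nonincreasing if $x\le0$. Hence $f$ is quasiconcave in $y$ for
$$J(x)=\inf_{k\ge1}\Big(J_0(x-5k)+\frac1k\Big).$$
Locally this is a finite minimum, so $J$ is lower semicontinuous. It has jumps at the points $5k\pm1$ and has no minimizer. By Theorem~\ref{thm2}, both sides of~\eqref{minimax} equal $0$. By Corollary~\ref{cor}, there is no saddle point.
\end{example}

\begin{example}
Each of the conditions (a)--(d) of Theorem~\ref{thm1} is needed. Below, $A$ is the identity. In (i), (ii), and (iv), $f$ has the form~\eqref{f} with $\psi=0$, and the left-hand side of~\eqref{minimax} is $0$.
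\begin{itemize}
\item[(i)] \textit{Lower semicontinuity cannot be omitted.} Let $E=\R$ and $Y=[0,1]$, and let $J$ equal $0$ on $[0,1)$ and $1$ elsewhere. Each $f(x,\cdot)$ is monotone, and the right-hand side of~\eqref{minimax} is $1$.

\item[(ii)] \textit{Quasiconcavity cannot be weakened to connectedness of the sets $\{f(x,\cdot)>c\}$.} Let $Y$ be the closed unit disc in $E=\R^2$ and $J=\|\cdot\|^2$. These sets are connected, and the right-hand side of~\eqref{minimax} is $1$.

\item[(iii)] \textit{In~{\rm(c)}, it is not enough that $Z-Ay$ be contained in the set of minimizers.} Let $Y$ be the closed unit ball of $E=\ell_2$. Let $G:E\to Y$ be the projection onto $Y$ followed by Kakutani's map $y\mapsto(\sqrt{1-\|y\|^2},y_1,y_2,\dots)$. This map is continuous and has no fixed point. Put
$$f(x,y)=\max\{0,\ \langle G(-x)+x,\,x+y\rangle\}.$$
Conditions (a), (b), and (d) hold with $g=0$, and $-y$ minimizes $f(\cdot,y)$. But $f(x,G(-x))>0$ for every $x$, so no saddle point exists.

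\item[(iv)] \textit{Boundedness is necessary.} Let $Y$ be any unbounded convex set in a locally convex space. Some continuous linear functional $\lambda$ is unbounded above on $Y$. For $J=\max\{\lambda,0\}$, each $f(x,\cdot)$ is quasiconcave, and the right-hand side of~\eqref{minimax} is $+\infty$.
\end{itemize}
Item~(iv) also shows that the boundedness assumptions of Theorems~\ref{thm2} and~\ref{thm3} cannot be deleted. Finally, Theorem~\ref{thm2} fails if neither~(a) nor~(b) holds. For $E=Y=\R$, $J(x)=2x$, and $\psi(y)=|y|$, the two sides of~\eqref{minimax} are $-\infty$ and $+\infty$.
\end{example}

\section{Concluding Remarks}\label{Sect-4}

The saddle point theorems of~\cite{TY} remain true when the Hilbert space is replaced by a topological vector space, smoothness by lower semicontinuity, and the resulting concavity by quasiconcavity. This gives the nonsmooth extension asked for in~\cite{TY}. The original formulation, with a Lipschitzian derivative and the squared norm, is valid exactly in Hilbert spaces.

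\medskip
When the infima are not attained, Theorem~\ref{thm2} uses reflexivity and the convexity of $\psi$, while Theorem~\ref{thm3} uses the boundedness of $Y$ and uniform continuity. We do not know whether quasiconcavity in $y$ implies~\eqref{minimax} in every Banach space when $J$ and $\psi$ are merely lower semicontinuous and bounded below, and $\psi$ has closed bounded sublevel sets.

\begin{thebibliography}{99}

\bibitem{Amir} D. Amir, \textit{Characterizations of Inner Product Spaces}, Birkh\"auser, Basel, 1986.

\bibitem{BS} M. Bianchi, S. Schaible, Generalized monotone bifunctions and equilibrium problems, J. Optim. Theory Appl. 90 (1996), 31--43.

\bibitem{BP} J. M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc. 303 (1987), 517--527.

\bibitem{Fan} K. Fan, A minimax inequality and applications, in: \textit{Inequalities III}, Academic Press, New York, 1972, 103--113.

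\bibitem{Klee} V. L. Klee, Convex sets in linear spaces, Duke Math. J. 18 (1951), 443--466.

\bibitem{Minty} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341--346.

\bibitem{M} B. S. Mordukhovich, \textit{Variational Analysis and Generalized Differentiation I: Basic Theory}, Springer, Berlin, 2006.

\bibitem{Mosconi} S. J. N. Mosconi, A differential characterisation of the minimax inequality, J. Convex Anal. 19 (2012), 185--199.

\bibitem{Ricceri} B. Ricceri, On a minimax theorem: an improvement, a new proof and an overview of its applications, Minimax Theory Appl. 2 (2017), 99--152.

\bibitem{Serb} I. \c{S}erb, Rectangular modulus, Birkhoff orthogonality and characterizations of inner product spaces, Comment. Math. Univ. Carolin. 40 (1999), 107--119.

\bibitem{Simons} S. Simons, Maximinimax, minimax, and antiminimax theorems and a result of R. C. James, Pacific J. Math. 40 (1972), 709--718.

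\bibitem{Sion} M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958), 171--176.

\bibitem{TY} N. N. Thieu, N. D. Yen, Minimax theorems for possibly nonconvex functions, arXiv:2510.26710, 2025.

\bibitem{Tietze} H. Tietze, \"Uber Konvexheit im kleinen und im gro\ss en und \"uber gewisse den Punkten einer Menge zugeordnete Dimensionszahlen, Math. Z. 28 (1928), 697--707.

\bibitem{Tuy} H. Tuy, A new topological minimax theorem with application, J. Global Optim. 50 (2011), 371--378.

\bibitem{vN} J. von Neumann, Zur Theorie der Gesellschaftsspiele, Math. Ann. 100 (1928), 295--320.

\end{thebibliography}

\end{document}
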